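# Learning AC⁰[p] from Random Examples Is as Hard as Learning Parity with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-depth circuits with AND, OR and $\mathrm{MOD}_p$ gates can be learned under the uniform distribution in quasi-polynomial time if the learner may query the target. Whether random examples suffice, even in subexponential time, has remained open. We give a negative answer, conditional on the hardness of learning parity with noise (LPN). We construct (i) an explicit $\mathsf{AC}^0$ function whose conditional output probabilities change gradually as its inputs are revealed, and (ii) a reduction that uses this property to *turn noisy labels of a parity into noiseless labels of a shallow circuit*.

Roughly speaking, any time-$L$ algorithm that weakly learns polynomial-size depth-six $\mathsf{AC}^0[2]$ circuits on $n$ bits from uniform, noiseless examples also solves $n$-dimensional LPN, at any constant noise rate, in time $(nL)^{O(1)}$. Learning therefore takes time $2^{\Omega(n/\log n)}$ unless the Blum–Kalai–Wasserman exponent can be improved. The result extends to every prime $p$ with a logarithmic loss in the input length. It also yields a weak pseudorandom function in $\mathsf{AC}^0\circ\mathrm{MOD}_2$ from standard LPN.

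## 1 Introduction

Circuit lower bounds have been a productive source of learning algorithms. Linial, Mansour and Nisan [16] turned the switching lemma into a quasi-polynomial learner for $\mathsf{AC}^0$ that needs only uniformly random examples. Carmosino, Impagliazzo, Kabanets and Kolokolova [9] later obtained a quasi-polynomial learner for $\mathsf{AC}^0[p]$, the class that also has gates counting modulo a prime $p$. Their algorithm, however, makes membership queries.

It has been unclear whether the queries are needed. Goldberg, Nanashima and Oliveira [13, Problem 5.1] ask whether $\mathsf{AC}^0[p]$ can be learned from uniform random examples even in *subexponential* time.

Noisy parities are a natural source of hardness, since one gate computes a parity. The difficulty lies in the noise. A circuit is deterministic, and it must imitate fresh noise on exponentially many examples. We resolve this with two objects:

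1. a shallow circuit in which the later inputs act as noise on each earlier input;
2. a procedure that replaces its inputs by random symbols, one at a time, using only noisy information about the input being replaced.

Our **objective** is a reduction from standard LPN that preserves the dimension, under the **constraint** that the target has constant depth and polynomial size and that its examples are uniform and correctly labeled.

### 1.1 Main Contributions

Our main result is Theorem 8: a learner for depth-six $\mathsf{AC}^0[p]$ gives an algorithm for LPN over $\mathbb F_p$ with polynomially related running time. It rests on two algorithms.

**Algorithm 1 (Collector): a gradual function in $\mathsf{AC}^0$.** Fix any $\theta<1$. We construct a depth-five circuit for which revealing one more input leaves each output value at least $\theta$ times as likely as before, up to an exponentially small average error (Theorem 5).

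**Algorithm 2 (Relabel): noise removal.** If a random function looks random after label noise is added, then a gradual function of independent copies of it looks random *without* noise (Theorem 6). This holds for every input distribution. Applied to affine functions, it gives a weak pseudorandom function whose security is polynomially related to that of LPN (Theorem 7).

To our knowledge, this is the first lower bound beyond quasi-polynomial time for this learning problem that follows from a standard assumption. Together with [9], it separates queries from random examples almost exponentially for a natural class.

### 1.2 Motivation for the Choice of Assumption

Some assumption is unavoidable at present. If $\mathsf{NP}\subseteq\mathsf{BPP}$, a learner can find a small consistent circuit in polynomial time.

We use constant-noise LPN [4] with no limit on the number of samples. The best known running time for it is $2^{O(n/\log n)}$, due to Blum, Kalai and Wasserman [5]. Our reduction works at every constant noise rate, so hardness at any one rate suffices.

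### 1.3 Related Work

#### 1.3.1 Connections to Hardness of Uniform-Distribution Learning

Kharitonov [15] proved a quasi-polynomial lower bound for $\mathsf{AC}^0$ from subexponential hardness of factoring. That bound also holds against membership queries, and by [9] no bound with this feature can exceed quasi-polynomial time for $\mathsf{AC}^0[p]$. Daniely and Vardi [10] proved hardness for depth-three circuits from local pseudorandom generators. Vardi [20] proved hardness for juntas and decision trees from subexponential LWE. All these classes are learnable from uniform examples in quasi-polynomial time.

#### 1.3.2 Connections to Shallow Weak Pseudorandom Functions

Akavia et al. [1] proposed weak pseudorandom functions of the form $g(Ax)$, with $g\in\mathsf{AC}^0$ and $A$ a secret matrix. Their candidate was motivated by LPN but had no reduction from it, and it admits a quasi-polynomial attack [6].

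Boyle et al. [7, 8] gave candidates in $\mathsf{AC}^0[2]$ and $\mathsf{AC}^0\circ\mathrm{MOD}_2$ with conjectured subexponential security. These are the closest earlier evidence for our conclusion. They rest on assumptions introduced for that purpose, such as variable-density LPN. Applebaum and Raykov [2] obtained shallow constructions from assumptions on Goldreich's generator.

We keep the form $g(Ax)$ of [1] and, as in [7], use corrections that become geometrically rarer. Our contribution is a choice of $g$ for which security follows from LPN.

#### 1.3.3 Connections to Derandomizing Noise

Banerjee, Peikert and Rosen [3] remove the noise from LWE by rounding, which needs a large modulus. For LPN, Yu and Steinberger [21] obtained pseudorandom functions of almost constant depth. Ding, Jain and Komargodski [11] obtained a weak pseudorandom function in $\mathsf{NC}^1$. The idea of supplying the noise of one LPN instance from other instances belongs to this line of work. We carry it out in constant depth without threshold gates.

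#### 1.3.4 Other Related Work

Gradualness says that the input, conditioned on the output, is approximately a source of Santha–Vazirani type [19]. Our relabeling step is a form of the fact that a differentially private channel can be simulated from randomized response [14]. The score in Section 3.1 is a truncated exponentially weighted moving average [18]. The search-to-decision step follows Regev [17].

### Paper Organization

Section 2 defines the problems and gradual functions. Section 3 gives the two algorithms. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Problem Setting and Preliminaries

Throughout, a prime $p$ and a rational $\theta\in(0,1)$ are fixed, and implicit constants may depend on both. We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$ and let $\varphi(y)=y\bmod 2$. Put

$$\pi=\pi_1=\frac{\lfloor p/2\rfloor}{p}\in\Big[\frac13,\frac12\Big],\qquad \pi_0=1-\pi .$$

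Thus $\Pr[\varphi(y)=b]=\pi_b$ for uniform $y$. Algorithms may toss coins of rational bias, which can be simulated exactly in expected polynomial time.

### 2.1 Noisy Parities and Noiseless Circuits

A *$\theta$-noisy copy* of $z\in\mathbb F_p$ equals $z$ with probability $1-\theta$ and is a fresh uniform symbol otherwise. For $p=2$, this flips the bit with probability $\theta/2$.

**Definition 1 (LPN).** In $\mathrm{LPN}_{p,\theta}(n)$, an algorithm may draw independent samples $(a,y)$, where $a\in\mathbb F_p^n$ is uniform and $y$ is a $\theta$-noisy copy of $\langle s,a\rangle$. It solves the problem if, for every $s\in\mathbb F_p^n$, it outputs $s$ with probability at least $2/3$.

A $\mathrm{MOD}_p$ gate tests whether the sum of its inputs is divisible by $p$. Its inputs may be repeated or constant. Fan-in is unbounded and negations are free. Let $\mathcal C_p(N,S)$ be the class of circuits on $N$ bits, of size at most $S$, with one layer of $\mathrm{MOD}_p$ gates at the inputs followed by five layers of AND and OR gates. These are $\mathsf{AC}^0[p]$ circuits of depth six.

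**Definition 2 (Prediction).** An algorithm *predicts* a class $\mathcal C$ *in time $L$* if the following holds for every $F\in\mathcal C$. Given at most $L$ uniform examples $(x,F(x))$ and a fresh uniform point $x^\star$, it runs in time at most $L$ and guesses $F(x^\star)$ with error probability at most $\pi-1/L$.

For $p=2$, this is weak learning. For every $p$, a PAC learner with accuracy and confidence parameters $1/10$ errs with probability at most $1/5$. It is therefore a predictor, once the time to evaluate its hypothesis is counted. The form of the hypothesis is unrestricted.

### 2.2 Gradual Functions

Let $g:\mathbb F_p^T\to\{0,1\}$ and let $Z\in\mathbb F_p^T$ be uniform. For a prefix $u$ and a bit $b$, write

$$P_b(u)=\Pr[g(Z)=b\mid Z\text{ begins with }u].$$

**Definition 3 (Gradual function).** The *defect* of a prefix $u$ of length less than $T$ is

$$d(u)=\max_{y\in\mathbb F_p,\ b\in\{0,1\}}\ \max\{0,\ \theta P_b(u)-P_b(uy)\}.$$

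The function $g$ is *$(\theta,\zeta)$-gradual* if $\mathbb E\,d(u)\le\zeta$ for uniform $u\in\mathbb F_p^k$ and every $0\le k<T$.

**Example 4.** Let $p=2$. Majority on an odd number $T$ of bits has $\zeta=\Omega(T^{-1/2})$, because the last bit decides a tie. The function $z_1\oplus z_2z_3\oplus z_4z_5z_6\oplus\cdots$ has $\zeta=\Omega(1)$. Indeed, with probability $2^{1-j}$, the last bit of the $j$-th product moves a conditional probability from $1/2$ to at most $2^{-j}$. We will need $\zeta$ to be exponentially small.

## 3 Noise Removal by Gradual Functions

A gradual function must become almost certain of its output, but only in small steps. One could track the degree of certainty with a counter, but $\mathsf{AC}^0[p]$ circuits cannot count that far.

We instead keep a tentative output, which is redrawn whenever *all* tasks on a growing list are finished. The number of unfinished tasks acts as the counter. The circuit only has to test whether that number is zero.

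### 3.1 Streams with Short Memory

Each task is attached to a stream of symbols. Define $w:\mathbb F_p\to\{-1,0,1\}$ by $w(0)=1$, $w(1)=-1$, and $w(y)=0$ otherwise. Set $\kappa=1-(1-\theta)/6$, so that

$$\kappa\ \ge\ \kappa^2\ \ge\ 1-\frac{1-\theta}{3}\ \ge\ \theta. \tag{1}$$

The random walk with steps $w(y)$, for independent uniform $y$, is symmetric and recurrent. Fix an integer $M$ such that it reaches height $3$ within $M$ steps with probability at least $\kappa$. Let $\beta=1/(3M)$. Fix a positive integer $t_0$ with $\sum_{t>t_0}e^{-\beta^2t/4}\le1/4$, and let $c=p^{-t_0}/2$. These constants depend only on $p$ and $\theta$.

Given a precision $\lambda\ge2$, set

$$R=\Big\lceil\frac{\lambda+\ln p}{c}\Big\rceil,\qquad K=\Big\lceil\frac{4\ln(4MR)}{\beta^2}\Big\rceil,\qquad \gamma=1-\frac1K,\qquad W=K\Big\lceil\ln\frac1\beta\Big\rceil .$$

Then $R=O(\lambda)$ and $K\le W=O(\log\lambda)$. Moreover,

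$$1/K\le\beta,\qquad \gamma^W\le\beta. \tag{2}$$

The *score* of a stream $y_1,y_2,\dots$ after $t$ steps is

$$X_t=\sum_{\ell=0}^{\min(t,W)-1}\gamma^\ell\big(w(y_{t-\ell})-\beta\big),\qquad X_0=0 .$$

The stream *fires* at the first step $t$ with $X_t\ge1$.

Three properties matter. Each score depends on only $O(\log\lambda)$ symbols. A stream that nearly fires is likely to fire soon afterwards (Lemma 12). A stream has a constant chance of not firing at all during the construction (Lemma 13).

### 3.2 Collecting the Streams

**How Collector works.** Each round opens one new stream and extends every open stream by $M$ symbols. It then reads a *label symbol* $r_j$. If all open streams have fired, $r_j$ replaces the tentative output.

> **Algorithm 1: Collector**
>
> **Input:** $z\in\mathbb F_p^T$, read from left to right, where $T=1+R+MR(R+1)/2$.
> **Output:** a bit $g_\lambda(z)$.
>
> 1. Read a symbol $r_0$ and set $J\leftarrow0$.
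> 2. For $j=1,\dots,R$:
>    - for $i=1,\dots,j$, read $M$ symbols and append them to stream $i$;
>    - read a symbol $r_j$;
>    - if streams $1,\dots,j$ have all fired, set $J\leftarrow j$.
> 3. Return $\varphi(r_J)$.

Let $\tau_i\in\{i,\dots,R,\infty\}$ be the round in which stream $i$ fires. Round $j$ is *complete* if the event

$$E_j=\{\tau_i\le j\text{ for all }1\le i\le j\}$$

holds. Round $0$ is always complete, and the final value of $J$ is the last complete round.

### 3.3 Relabeling Noisy Examples

Let $g:\mathbb F_p^T\to\{0,1\}$. Define

$$q(u,y)=\frac{P_1(uy)-\theta P_1(u)}{1-\theta}, \tag{3}$$

and let $\bar q(u,y)$ be the nearest point of $[0,1]$ to $q(u,y)$. Let $\mathcal F$ be a distribution over functions $\mathcal X\to\mathbb F_p$ on a finite set $\mathcal X$.

**How Relabel works.** Formula (3) inverts the noise: if $y$ is a $\theta$-noisy copy of $z$, then $q(u,y)$ has mean $P_1(uz)$. Gradualness ensures that $q$ is essentially a probability. A noisy copy of the next input is then enough to produce a label with the distribution that the true input would give.

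> **Algorithm 2: Relabel**
>
> **Input:** examples $(x_1,y_1),\dots,(x_m,y_m)\in\mathcal X\times\mathbb F_p$.
> **Output:** the same points with Boolean labels.
>
> 1. Draw $k\in\{1,\dots,T\}$ uniformly, and draw $f_1,\dots,f_{k-1}\sim\mathcal F$ independently.
> 2. For each $i$, set $u_i=(f_1(x_i),\dots,f_{k-1}(x_i))$ and independently draw $b_i\sim\mathrm{Bernoulli}(\bar q(u_i,y_i))$.
> 3. Return $(x_1,b_1),\dots,(x_m,b_m)$.

## 4 Main Results

We first state the properties of the two algorithms. We then apply them to affine functions.

### 4.1 Structural Guarantees

**Theorem 5 (A gradual function of depth five).** For every $\lambda\ge2$, the function $g_\lambda$ has $T=O(\lambda^2)$ inputs and mean $\pi$. It satisfies:

1. **Gradualness:** $g_\lambda$ is $(\theta,2^{-\lambda})$-gradual.
2. **Depth:** $g_\lambda$ has an AND/OR circuit of depth five and size $\lambda^{O(1)}$ over the tests $[z_k=y]$ and their negations.
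3. **Computability:** $P_b(u)$ can be computed exactly in time $\lambda^{O(1)}$ for every prefix $u$.

*Proof.* See Appendix A. ∎

The proof shows that changing one symbol is unlikely to delay its stream by more than one round. A delay of one round adds only one stream to the list, and that stream probably fires in its first round. So a single symbol changes the chance of another complete round by a factor close to one, even when this chance is already tiny. The argument fails only if the last round is complete, which is exponentially unlikely.

### 4.2 Noise Removal

The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities.

**Theorem 6 (Noise removal).** Let $g$ be $(\theta,\zeta)$-gradual. Suppose that, for $f\sim\mathcal F$, the value $f(x)$ is uniform for each fixed $x$. Let $x_1,\dots,x_m$ be independent draws from any distribution on $\mathcal X$. Suppose a test $D$ has advantage $\alpha$ between the following two ways of labeling these points:

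- by $g(f_1(x_i),\dots,f_T(x_i))$, for independent $f_1,\dots,f_T\sim\mathcal F$;
- by independent $\mathrm{Bernoulli}(\mathbb E g)$ bits.

Then Algorithm 2 followed by $D$ has advantage at least

$$\frac{\alpha}{T}-\frac{2m\zeta}{1-\theta}$$

between independent $\theta$-noisy copies of $f(x_i)$, for a single $f\sim\mathcal F$, and independent uniform labels.

*Proof.* See Appendix B.1. ∎

The number of examples enters only through $m\zeta$. A circuit of size polynomial in $\lambda$ therefore handles $2^{\Omega(\lambda)}$ examples.

### 4.3 Hardness of Learning from Random Examples

Given $n$, let $B=1$ if $p=2$, and $B=\lceil\log_2(pn)\rceil$ otherwise. Put $N=nB$. Read $x\in\{0,1\}^N$ as $n$ integers of $B$ bits each, and let $a(x)\in\mathbb F_p^n$ list their residues modulo $p$. For $p=2$, we have $N=n$ and $a(x)=x$.

Set $\lambda=3pn$. The hard targets are

$$F(x)=g_\lambda\big(\langle s_1,a(x)\rangle+e_1,\ \dots,\ \langle s_T,a(x)\rangle+e_T\big), \tag{4}$$

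where the $s_k\in\mathbb F_p^n$ and the offsets $e_k\in\mathbb F_p$ are drawn uniformly and independently, once and for all.

**Theorem 7 (Pseudorandomness).** There is a constant $C$ such that the following holds for all sufficiently large $n$.

1. Every function of the form (4) belongs to $\mathcal C_p(N,N^C)$.
2. Suppose a test uses time at most $L$ and at most $L$ uniform examples, and has advantage at least $1/L$ between labels given by a random $F$ and independent $\mathrm{Bernoulli}(\pi)$ labels. Then $\mathrm{LPN}_{p,\theta}(n)$ can be solved in time $(nL)^{O(1)}$.

The reduction is uniform given $L$ and uses the test as a black box.

*Proof.* See Appendix B.2. ∎

For $p=2$, we have $\pi=1/2$. So (4) is a weak pseudorandom function in $\mathsf{AC}^0\circ\mathrm{MOD}_2$ whenever constant-noise LPN is hard.

**Theorem 8 (Learning is as hard as LPN).** For all sufficiently large $n$, an algorithm that predicts $\mathcal C_p(N,N^C)$ in time $L$ yields an algorithm that solves $\mathrm{LPN}_{p,\theta}(n)$ in time $(nL)^{O(1)}$.

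*Proof.* See Appendix B.3. ∎

For example, removing the queries from [9] at quasi-polynomial cost would put LPN in quasi-polynomial time. A learner running in time $2^{N^{\varepsilon}}$, for any $\varepsilon<1$, would solve LPN in time $2^{O((n\log n)^{\varepsilon})}$. The strongest conclusion comes from assuming that the exponent of [5] is optimal.

**Assumption 9.** For some rational constant $\theta\in(0,1)$, no algorithm solves $\mathrm{LPN}_{p,\theta}(n)$ in time $2^{o(n/\log n)}$.

**Corollary 10.** Under Assumption 9, polynomial-size depth-six $\mathsf{AC}^0[p]$ circuits on $N$ bits cannot be learned from uniform random examples in time $2^{o(N/\log N)}$ if $p=2$, or in time $2^{o(N/\log^2N)}$ if $p$ is odd.

*Proof.* Apply Theorem 8, with $N=n$ in the first case and $N=\Theta(n\log n)$ in the second. ∎

**Remark 11 (Fully exponential hardness).** Corollary 10 rules out time $2^{N^{1-\varepsilon}}$, but not every running time of the form $2^{o(N)}$. Theorem 6 also applies to uniformly random polynomials of degree at most two over $\mathbb F_2$. Suppose that, for some $\varepsilon>0$, no test running in time $2^{\varepsilon N}$ distinguishes their noisy values on uniform points from random bits with advantage $2^{-\varepsilon N}$. Then Theorems 5 and 6, with the test in Appendix B.3, rule out time $2^{o(N)}$ for depth-seven $\mathsf{AC}^0[2]$. This assumption is less studied than LPN.

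## 5 Conclusion and Future Work

We reduced constant-noise LPN to learning depth-six $\mathsf{AC}^0[p]$ circuits from uniform, noiseless examples. Unless LPN has much faster algorithms than those known, membership queries are essential to the learner of [9], and random examples do not suffice in time $2^{N^{1-\varepsilon}}$.

Two questions remain. The first is the least depth at which such hardness follows from LPN. Sparse polynomials over $\mathbb F_2$, which are conjectured to be hard in [8], are a natural target. The second concerns size. Our constant $C$ is large and grows as $\theta\to1$, so cryptographic use would require a much smaller gradual function.

## Appendix A. Proofs of the Structural Guarantees

In this appendix, symbols that are not conditioned on are independent and uniform.

### A.1 Two Properties of a Stream

**Lemma 12 (Recovery from a near miss).** Condition on any first $t\ge0$ symbols of a stream for which $X_t\ge-1$. With probability at least $\kappa$, the stream has fired by step $t+M$. In particular, a new stream fires in its first round with probability at least $\kappa$.

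*Proof.* The definition of the score gives, for every $h\ge0$,

$$X_{h+1}=\gamma X_h+w(y_{h+1})-\beta-\gamma^W\big(w(y_{h+1-W})-\beta\big),$$

where the last term is omitted if $h<W$. If $X_h<1$, then $\gamma X_h\ge X_h-1/K$. By (2), in that case

$$X_{h+1}\ge X_h+w(y_{h+1})-3\beta .$$

Suppose the stream has not fired by step $t+M$, and let $S_k=w(y_{t+1})+\dots+w(y_{t+k})$. For every $k\le M$,

$$1>X_{t+k}\ge-1+S_k-3\beta k\ge S_k-2 .$$

So the walk $S_k$ stays below $3$ for $M$ steps. This has probability at most $1-\kappa$ by the choice of $M$. The last claim is the case $t=0$. ∎

**Lemma 13 (Silence).** With probability at least $c$, a stream does not fire in its first $MR$ steps. Consequently, $\Pr[E_R]\le2^{-\lambda}/p$.

*Proof.* Regard the stream as infinite. Let $V_t=\sum_{\ell<\min(t,W)}\gamma^\ell$. Since $\gamma^\ell\ge1-\ell/K$ and $W\ge K$, we have $V_t\ge\min(t,K)/2$.

The variables $w(y_h)$ are independent, centered and bounded by one in absolute value. Their squared weights in $X_t$ sum to at most $V_t$. Hoeffding's inequality gives, for $t\ge1$,

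$$\Pr[X_t\ge1]\le\exp\Big(-\frac{(\beta V_t)^2}{2V_t}\Big)\le e^{-\beta^2\min(t,K)/4}\le e^{-\beta^2t/4}+\frac1{4MR}.$$

Now condition on $y_1=\dots=y_{t_0}=1$, an event of probability $p^{-t_0}$. Then $X_t<0$ for $1\le t\le t_0$. Setting a symbol to $1$ cannot increase any score, so the displayed bound still holds for $t>t_0$. Summing it over $t_0<t\le MR$ gives at most $1/2$. This proves the first claim.

The event $E_R$ requires $R$ independent streams to fire, each within at most $MR$ steps. Hence $\Pr[E_R]\le(1-c)^R\le e^{-\lambda}/p\le2^{-\lambda}/p$. ∎

### A.2 The Effect of One Symbol

Let $v$ be a prefix that contains $r_{j-1}$ but not $r_j$, where $1\le j\le R$. It determines the last complete round $J_0$ among $0,\dots,j-1$, and hence the tentative output $b_0=\varphi(r_{J_0})$. Define

$$Q(v)=\Pr[E_j\cup\dots\cup E_R\mid v].$$

The index $J$ depends only on the streams. Given $v$, the symbols $r_j,\dots,r_R$ are uniform and independent of the streams. Therefore

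$$P_b(v)=\pi_b\,Q(v)+\big(1-Q(v)\big)\mathbf 1\{b=b_0\}. \tag{5}$$

For the empty prefix, the same independence gives $\mathbb E g_\lambda=\pi$.

**Lemma 14 (One-symbol comparison).** Let $u$ be a prefix whose next symbol belongs to a stream. For all $y,y'\in\mathbb F_p$,

$$Q(uy)\ge\kappa^2Q(uy')-\Pr[E_R\mid uy'].$$

*Proof.* Suppose the next symbol belongs to stream $i$ and is read in round $j\ge i$. Extend $uy$ and $uy'$ by the same uniform suffix, obtaining inputs $Z$ and $Z'$. All firing rounds agree except possibly that of stream $i$. We denote it by $\tau_i$ in $Z$ and by $\tau_i'$ in $Z'$.

We first show that, for every $k<R$ with $\Pr[\tau_i'=k]>0$,

$$\Pr[\tau_i\le k+1\mid\tau_i'=k]\ge\kappa. \tag{6}$$

If stream $i$ has already fired within $u$, then $\tau_i=\tau_i'$ and (6) holds. Otherwise, condition further on the step $t$ at which it fires in $Z'$ and on its first $t$ symbols. These include the changed symbol, so the later symbols remain uniform.

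Changing one symbol changes a score by at most $2$. The score of stream $i$ in $Z$ therefore satisfies $X_t\ge-1$. By Lemma 12, with probability at least $\kappa$ this stream has fired in $Z$ by step $t+M$. That step lies in round $k+1$, which proves (6).

Next, let $J'$ be the first round in $\{j,\dots,R\}$ that is complete in $Z'$, with $J'=\infty$ if there is none. Fix $\ell$ with $j\le\ell<R$. The event $\{J'=\ell\}$ is determined by $\tau_i'$ and by the variables $\tau_h$ with $h\le\ell$ and $h\ne i$. Condition on any values of these variables for which $J'=\ell$. All these values are at most $\ell$.

Distinct streams are independent. By (6), we therefore have $\tau_i\le\ell+1$ with conditional probability at least $\kappa$. Stream $\ell+1$ has no symbol in the prefix and does not appear in the conditioning. By Lemma 12, it independently fires in round $\ell+1$ with probability at least $\kappa$. If both events occur, round $\ell+1$ is complete in $Z$.

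Summing over $\ell$ gives

$$Q(uy)\ge\kappa^2\Pr[J'<R]\ge\kappa^2\big(Q(uy')-\Pr[E_R\mid uy']\big),$$

which implies the claim. ∎

### A.3 Proof of Gradualness

*Proof of Theorem 5(1).* Write $\eta(u)=\Pr[E_R\mid u]$. We show that every proper prefix satisfies

$$d(u)\le p\,\eta(u). \tag{7}$$

Averaging (7) over the prefixes of a given length and applying Lemma 13 gives $\mathbb E\,d(u)\le p\Pr[E_R]\le2^{-\lambda}$, as required.

**Label symbols.** Suppose the next symbol is $r_j$. The prefix determines whether $E_j$ holds.

- If $E_j$ fails, the output does not depend on $r_j$, and $d(u)=0$.
- If $E_j$ holds and $j=R$, then $\eta(u)=1$, and (7) is immediate.
- If $E_j$ holds and $j<R$, then $J\ge j$, so $P_b(u)=\pi_b$. Round $j+1$ is complete whenever stream $j+1$ fires in its first round. Hence $Q(uy)\ge\kappa$ by Lemma 12. By (5) and (1), $P_b(uy)\ge\kappa\pi_b\ge\theta P_b(u)$, so $d(u)=0$.

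**Stream symbols.** Averaging Lemma 14 over $y'$ and using (1) gives

$$Q(uy)\ge\theta Q(u)-\eta(u). \tag{8}$$

Now exchange $y$ and $y'$ in the lemma and average over $y'$ again. Since $\eta(uy)\le p\,\eta(u)$, we obtain $Q(u)\ge\kappa^2Q(uy)-p\,\eta(u)$. Using $Q(uy)\le1$ and (1),

$$Q(uy)\le Q(u)+\frac{1-\theta}3+p\,\eta(u). \tag{9}$$

The prefixes $u$ and $uy$ have the same tentative output $b_0$. If $b\ne b_0$, then (5) reads $P_b=\pi_bQ$. So (8) gives $P_b(uy)\ge\theta P_b(u)-\eta(u)$.

If $b=b_0$, then (5) reads $P_b=1-(1-\pi_b)Q$. In particular, $P_b(u)\ge\pi_b\ge1/3$. By (9),

$$P_b(uy)\ge P_b(u)-\frac{1-\theta}3-p\,\eta(u)\ge\theta P_b(u)-p\,\eta(u).$$

This proves (7). ∎

### A.4 Proof of the Depth and Computability Bounds

*Proof of Theorem 5(2).* Let $A_{i,j}$ be the indicator of $\tau_i\le j$. It is an OR of at most $MR$ conditions $X_t\ge1$, each of which depends on at most $W$ symbols. Thus $A_{i,j}$ is a DNF over the tests $[z_k=y]$ with at most $MRp^W=\lambda^{O(1)}$ terms. Its negation is a CNF of the same size. Since $J$ is the last complete round,

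$$g_\lambda=\bigvee_{\substack{0\le j\le R\\ y:\ \varphi(y)=1}}\Big([r_j=y]\ \wedge\ \bigwedge_{i\le j}A_{i,j}\ \wedge\bigwedge_{j<\ell\le R}\ \bigvee_{i\le\ell}\neg A_{i,\ell}\Big).$$

This circuit has size $\lambda^{O(1)}$. From the output down, its layers are OR, AND, OR, AND, OR. ∎

*Proof of Theorem 5(3).* The empty prefix gives $\pi_b$, and a full input can be evaluated directly. For any other prefix $v$, it suffices by (5) to compute $Q(v)$.

For each stream, the last $W$ symbols and a flag recording whether it has fired form a Markov chain with at most $2p^W$ states per step. Dynamic programming therefore gives the law of each $\tau_i$ conditioned on $v$.

The variables $\tau_i$ remain independent given $v$. Hence $m_\ell=\max_{i\le\ell}\tau_i$ is a Markov chain in $\ell$, with at most $R+1$ states and known transition probabilities. Since $E_\ell=\{m_\ell\le\ell\}$, a second dynamic program computes $Q(v)$. All probabilities involved are integer multiples of $p^{-T}$, so exact arithmetic takes polynomial time. ∎

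## Appendix B. Proofs of the Hardness Results

### B.1 Proof of Noise Removal

*Proof of Theorem 6.* For $0\le k\le T$, define a distribution $\mathcal H_k$ on labeled samples. Draw $f_1,\dots,f_k\sim\mathcal F$ and the points $x_1,\dots,x_m$. Then label each $x_i$ independently by a Bernoulli bit with mean $P_1(f_1(x_i),\dots,f_k(x_i))$.

The two distributions between which $D$ has advantage $\alpha$ are $\mathcal H_T$ and $\mathcal H_0$. Let $h_k$ be the probability that $D$ accepts $\mathcal H_k$, so that $|h_T-h_0|=\alpha$.

The average of $P_1(uy)$ over $y$ is $P_1(u)$. By (3), the average of $q(u,y)$ over $y$ is also $P_1(u)$. Thus

$$\mathbb E\,q(u,y)=\begin{cases}P_1(u)&\text{if $y$ is uniform},\\ (1-\theta)\,q(u,z)+\theta P_1(u)=P_1(uz)&\text{if $y$ is a $\theta$-noisy copy of $z$}.\end{cases} \tag{10}$$

Moreover,

$$1-q(u,y)=\frac{P_0(uy)-\theta P_0(u)}{1-\theta}.$$

Both $q$ and $1-q$ are therefore at least $-d(u)/(1-\theta)$, and so

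$$|\bar q(u,y)-q(u,y)|\le\frac{d(u)}{1-\theta}. \tag{11}$$

Fix the index $k$ drawn by Algorithm 2. Suppose first that its input labels are noisy copies of $f(x_i)$, and set $f_k=f$. Condition on the points and on $f_1,\dots,f_k$. The output labels are then independent. By (10) and (11), the mean of the $i$-th label is within $d(u_i)/(1-\theta)$ of its mean under $\mathcal H_k$.

Without the conditioning, each $u_i$ is uniform on $\mathbb F_p^{k-1}$. This is because the functions are independent and each has a uniform value at every point. Hence the output is within total variation distance

$$\sum_{i=1}^m\frac{\mathbb E\,d(u_i)}{1-\theta}\le\frac{m\zeta}{1-\theta}$$

of $\mathcal H_k$.

If the input labels are uniform, the same argument places the output within this distance of $\mathcal H_{k-1}$. Averaging over $k$, the difference between the two acceptance probabilities is within $2m\zeta/(1-\theta)$ of

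$$\frac1T\sum_{k=1}^T(h_k-h_{k-1})=\frac{h_T-h_0}{T}.$$

This proves the theorem. ∎

### B.2 Proof of Pseudorandomness

*Proof of Theorem 7.* We verify the circuit bound and then build the LPN algorithm in three steps.

**Circuit.** The map $a(x)$ is $\mathbb F_p$-linear in the bits of $x$. Each test $[\langle s_k,a(x)\rangle+e_k=y]$ is therefore one $\mathrm{MOD}_p$ gate with $O(N)$ wires. Part 1 now follows from Theorem 5(2).

**A test for noisy affine functions.** If $L>p^n$, exhaustive search solves LPN in time $p^nn^{O(1)}\le(nL)^{O(1)}$. So assume $L\le p^n$.

Let $\mathcal F$ be the law of $x\mapsto\langle s,a(x)\rangle+e$ for uniform $s$ and $e$. The offset makes the value at each point uniform. Apply Theorem 6 with $\zeta=2^{-3pn}\le p^{-3n}$. Since $T=O(n^2)$, for large $n$ we obtain a test $D'$ with advantage at least

$$\frac1{LT}-\frac{2Lp^{-3n}}{1-\theta}\ \ge\ \frac1{2LT}\ =:\ \delta .$$

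It distinguishes noisy values of $f\sim\mathcal F$ on uniform points of $\{0,1\}^N$ from uniform labels. By Theorem 5(3), it runs in time $(nL)^{O(1)}$.

**From field elements to bits.** Given a pair $(a,y)$ with $a\in\mathbb F_p^n$ uniform, draw independent uniform $\nu_i\in\{0,\dots,\lceil2^B/p\rceil-1\}$ and form the integers $a_i+p\nu_i$. Discard the pair unless all $n$ integers are below $2^B$. Otherwise, let $x$ be their binary encoding and output $(x,y)$.

Conditioned on acceptance, $x$ is uniform and $a(x)=a$. The conditional law of $y$ given $x$ is its original law given $a$. For $p=2$, nothing is discarded. For odd $p$, the acceptance probability is at least $(1+p/2^B)^{-n}\ge(1+1/n)^{-n}>1/3$.

Composing this step with $D'$ gives a test $D''$ on samples from $\mathbb F_p^n\times\mathbb F_p$. It has advantage at least $\delta$ between noisy samples of a uniformly random affine function and uniform pairs.

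**Recovering the secret.** Let $s$ be an arbitrary LPN secret. Each sample has the form $y=\langle s,a\rangle+\xi$, where $\xi$ is a $\theta$-noisy copy of $0$ and is independent of $a$.

To check a guess $s_i=\sigma$, draw $s'\in\mathbb F_p^n$ and $e\in\mathbb F_p$ uniformly. For each sample, draw a fresh uniform $\rho\in\mathbb F_p$, obtain $a'$ by adding $\rho$ to the $i$-th coordinate of $a$, and set

$$y'=y+\rho\sigma+\langle s',a'\rangle+e=\langle s+s',a'\rangle+e+\xi+\rho(\sigma-s_i).$$

The variables $a'$, $\rho$ and $\xi$ are independent, and $a'$ is uniform. If $\sigma=s_i$, the pairs $(a',y')$ are noisy samples of a uniformly random affine function. If $\sigma\ne s_i$, they are independent uniform pairs.

For each of the $pn$ choices of $(i,\sigma)$, estimate the acceptance probability of $D''$ on the transformed samples, using fresh $s'$, $e$ and samples in each run. Also estimate its acceptance probability on uniform pairs. With $O(\delta^{-2}\log n)$ runs per estimate, all estimates are accurate to within $\delta/8$ with probability at least $5/6$. In that case, $\sigma=s_i$ exactly when its estimate differs from the uniform one by more than $\delta/2$.

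The expected running time is $(nL)^{O(1)}$. Stopping at six times this bound adds at most $1/6$ to the failure probability. The algorithm therefore finds $s$ with probability at least $2/3$. ∎

### B.3 Proof of Hardness of Learning

*Proof of Theorem 8.* Define a test on $L+1$ labeled examples. It runs the predictor for at most $L$ steps, with the first $L$ examples as training data and the last point as $x^\star$. It accepts if the predictor outputs the last label.

If the labels come from (4), then $F\in\mathcal C_p(N,N^C)$ by Theorem 7(1). The test then accepts with probability at least $1-\pi+1/L$.

If the labels are independent $\mathrm{Bernoulli}(\pi)$ bits, the last label is independent of the guess. Since $\pi\le1/2$, the test accepts with probability at most $1-\pi$.

The advantage is thus at least $1/L$. Theorem 7(2), applied with a parameter $L'=(nL)^{O(1)}$ that bounds the test's running time and sample size, completes the proof. ∎
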